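\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}[1]{\mathrm{#1}}
\newcommand{\Spc}[1]{\mathcal{#1}}
\newcommand{\V}[1]{\bm{#1}}
\newcommand{\Mone}{\Spc M_{\Op L_1}(\R)}
\newcommand{\Mbc}{\Spc M_{\Op L_1,\V\phi_0}(\R)}
\newcommand{\Htwo}{\Spc H_{\Op L_2}(\R)}
\newcommand{\Jinf}{\Spc J_{\mathrm{inf}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{An Elementary Proof of the Representer Theorem for\\ Composite Sparse-Plus-Smooth Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debarre, Aziznejad, and Unser showed that a continuous-domain inverse problem with a total-variation penalty on one component and a quadratic penalty on the other is solved by the sum of a sparse spline and a finite kernel expansion. We give a short, self-contained proof of their theorem. One orthogonal projection of the measurement vector removes the null spaces of both regularization operators. We then reduce each term of a minimizing sequence to a fixed number of real parameters, so that a single application of the Bolzano--Weierstrass theorem yields both the existence and the form of a solution. The proof uses no weak$^\ast$ compactness, no extreme points, and no earlier representer theorem. It also gives a slightly better bound on the number of knots, and it requires a convex loss only for the uniqueness statement.
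\end{abstract}

\section{Introduction}

Suppose that a vector $\V c_1+\V c_2\in\R^N$, with $\V c_1$ sparse and $\V c_2$ of low energy, is observed through a matrix $\mathbf H\in\R^{M\times N}$. Given data $\V y\in\R^M$ and a loss $E$, one may estimate the two components by solving
\begin{equation}\label{eq:discrete}
\min_{\V c_1,\V c_2\in\R^N}\left\{E(\mathbf H(\V c_1+\V c_2),\V y)+\lambda_1\|\V c_1\|_1+\lambda_2\|\V c_2\|_2^2\right\}.
\end{equation}
Linear algebra suffices to describe a solution. If $\V c_1$ has more than $M$ nonzero entries, then the corresponding columns of $\mathbf H$ are dependent, and one entry can be eliminated at no extra cost. Likewise, nothing is lost by projecting $\V c_2$ onto the row space of $\mathbf H$. In this paper, we show that these two operations also settle the continuous-domain problem.

\subsection{Continuous-Domain Representer Theorems}
In the model of Debarre, Aziznejad, and Unser~\cite{DAU}, the components are functions $s_1,s_2$ on $\R$. They are penalized by $\|\Op L_1\{s_1\}\|_{\Spc M}$ and $\|\Op L_2\{s_2\}\|_{L_2}^2$, where $\|\cdot\|_{\Spc M}$ is the total-variation norm for measures and the $\Op L_i$ are, for instance, derivatives. The main result \cite[Theorem 1]{DAU} provides a minimizer in which $s_1$ is a spline with few knots and $s_2$ is, up to a null-space term, a combination of $M$ kernels.

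The original proof has two stages. The first one obtains a minimizer of unknown form by means of right inverses of the $\Op L_i$, bounds on the null-space coefficients, and the Banach--Alaoglu theorem. The second one modifies this minimizer by invoking two other representer theorems: that of Unser, Fageot, and Ward~\cite{UFW}, which extends the work of Fisher and Jerome~\cite{FJ}, for $s_1$; and that of Gupta, Fageot, and Unser~\cite{GFU} for $s_2$.

\subsection{Our Contribution}
We reduce the problem to finite dimension \emph{before} a minimizer is known to exist. Along a minimizing sequence, the measurements need only be matched approximately. A measure can therefore be replaced with a Riemann sum, to which the elimination argument for~\eqref{eq:discrete} applies as it stands. The resulting parameters converge along a subsequence, and their limit describes a solution of the desired form. The null-space terms are recovered at the very end from a linear equation, so that they never have to be estimated.

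\subsection{Related Works}
The theorem of~\cite{DAU} is now part of a wider theory. Unser and Aziznejad~\cite{UA} treat sums of Banach spaces, with norms or seminorms, through duality mappings and extreme points. For the quadratic loss, Jarret and Fageot~\cite{JF} eliminate the smooth component, which leaves a sparse problem to be analyzed. General single-component results are due to Boyer \emph{et al.}~\cite{Boyer} and to Bredies and Carioni~\cite{BC}. The latter apply the Krein--Milman and Carath\'eodory theorems in a quotient of the measurement space. Our projection is a concrete version of that quotient, and our count of the knots follows the same principle. A splitting of the measurement space also underlies Unser's recent treatment of the quadratic case~\cite{U26}. These works cover many problems that we do not consider.

The closest arguments to ours are those of Rosset \emph{et al.}~\cite{Rosset} and Boyd \emph{et al.}~\cite{Boyd}, who sparsify a given measure by placing its measurement vector in a convex hull and applying Carath\'eodory's theorem. We do not need such an exact representation. Our elimination step is the classical passage to a basic solution in linear programming, and our treatment of $s_2$ is the projection argument of kernel methods~\cite{Wahba,SHS}. The uniqueness argument is that of~\cite{DAU}. We thus claim no novelty for the individual tools, only for their arrangement into a direct proof.

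\subsection{Outline}
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:thm} states the theorem. Section~\ref{sec:reduction} prepares the proof, which is completed in Appendix~\ref{app:proof}. Appendix~\ref{app:kernel} is a side remark on the meaning of the kernel functions when the measurement functionals decay slowly.

\section{Preliminaries}\label{sec:prelim}
This section spells out the framework of~\cite{DAU}. All signals and operators are real. We write $\Spc S(\R)$ for the Schwartz space, $\Spc S'(\R)$ for its dual, and $f^\vee=f(-\,\cdot)$. Pairings with vector-valued functions are taken entrywise.

\subsection{Operators and Splines}
\begin{definition}[Spline-admissible operator]\label{def:adm}
We call spline-admissible any continuous, linear, shift-invariant operator $\Op L$ on $\Spc S'(\R)$ that has a finite-dimensional null space $\Spc N_{\Op L}$ and a slowly growing Green's function $\rho_{\Op L}$, meaning that $\Op L\{\rho_{\Op L}\}=\delta$.
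\end{definition}
Such an operator multiplies Fourier transforms by a smooth, slowly increasing function $\widehat L$. Both $\Op L$ and its adjoint $\Op L^\ast$ preserve $\Spc S(\R)$. A nonuniform $\Op L$-spline is a finite sum $s=p+\sum_k a_k\rho_{\Op L}(\cdot-x_k)$ with $p\in\Spc N_{\Op L}$; it satisfies $\Op L\{s\}=\sum_k a_k\delta(\cdot-x_k)$.

\subsection{Native Spaces}
Let $\Spc M(\R)$ be the space of finite signed Borel measures, which is the dual of the space $C_0(\R)$ of continuous functions that tend to zero at infinity. The two components belong to
\[
\Mone=\{s\in\Spc S'(\R):\Op L_1\{s\}\in\Spc M(\R)\},\qquad
\Htwo=\{s\in\Spc S'(\R):\Op L_2\{s\}\in L_2(\R)\}.
\]
Each space receives its topology from the coordinates $s\mapsto(\Op L_i\{s\},\Pi_i s)$, where $\Pi_i$ is a fixed projector onto $\Spc N_{\Op L_i}$ \cite{UFW,UF}.

\subsubsection{Sparse Component}
The predual of $\Mone$, and hence its weak$^\ast$ topology, is defined by the functionals
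\begin{equation}\label{eq:dual1}
s\mapsto\langle\Op L_1\{s\},f\rangle+\ell(\Pi_1s),\qquad f\in C_0(\R),\quad \ell:\Spc N_{\Op L_1}\to\R\text{ linear}.
\end{equation}
Thus, a linear functional is weak$^\ast$-continuous precisely when it has this form.

\subsubsection{Smooth Component}
The space $\Htwo$ is a Hilbert space, continuously embedded in $\Spc S'(\R)$, with squared norm $\|\Op L_2\{s\}\|_{L_2}^2+\|\Pi_2s\|^2$ for a Euclidean norm on $\Spc N_{\Op L_2}$. Its continuous (equivalently, weak$^\ast$-continuous) linear functionals are inner products, and therefore have the form
\begin{equation}\label{eq:dual2}
s\mapsto\langle\Op L_2\{s\},f\rangle+\ell(\Pi_2s),\qquad f\in L_2(\R),\quad \ell:\Spc N_{\Op L_2}\to\R\text{ linear}.
\end{equation}

\subsubsection{Boundary Conditions}
An element of $\Spc N_0=\Spc N_{\Op L_1}\cap\Spc N_{\Op L_2}$ can be assigned to either component. To remove this ambiguity, one fixes a basis $\V p_0$ of $\Spc N_0$ and linear functionals $\V\phi_0$ on $\Mone$ with $\phi_{0,i}(p_{0,j})=\delta_{ij}$. The first component is then sought in $\Mbc=\{s\in\Mone:\V\phi_0(s)=\V 0\}$.

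\subsection{Kernel Functions}\label{sec:kernels}
The theorem involves the distribution $\gamma=\Spc F^{-1}\{1/|\widehat L_2|^2\}$, by which we mean any fixed tempered solution of $\Op L_2^\ast\Op L_2\{\gamma\}=\delta$. Since $|\widehat L_2|^2$ is even, $\gamma^\vee$ solves the same equation. Hence,
\begin{equation}\label{eq:gamma}
\Op L_2\{\gamma^\vee\ast\Op L_2^\ast\{\varphi\}\}=\varphi\qquad\text{for all }\varphi\in\Spc S(\R),
\end{equation}
and, in particular, $\gamma^\vee\ast\Op L_2^\ast\{\varphi\}\in\Htwo$. The kernel $h_m=\nu_m\ast\gamma$ of a measurement functional $\nu_m$ is given by the usual rule $\langle h_m,\psi\rangle=\nu_m(\gamma^\vee\ast\psi)$. We use this rule only for $\psi=\Op L_2^\ast\{\varphi\}$, where it reads
\begin{equation}\label{eq:kernel}
\langle\Op L_2\{h_m\},\varphi\rangle=\nu_m(\gamma^\vee\ast\Op L_2^\ast\{\varphi\})\qquad\text{for all }\varphi\in\Spc S(\R).
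\end{equation}
If $\nu_m$ decays too slowly for the convolution to converge, we take~\eqref{eq:kernel} as the definition of $h_m\in\Spc S'(\R)$. This is always possible (see Appendix~\ref{app:kernel}).

\section{Continuous-Domain Inverse Problem}\label{sec:thm}
We now state the result, whose proof is in Appendix~\ref{app:proof}.

\begin{theorem}[Composite representer theorem]\label{thm:main}
Let $\Op L_1,\Op L_2$ be spline-admissible, and set $\Spc N=\Spc N_{\Op L_1}+\Spc N_{\Op L_2}$. Let $\V\nu=(\nu_1,\ldots,\nu_M):\Mone+\Htwo\to\R^M$ be linear, weak$^\ast$-continuous on each of the two spaces, and injective on $\Spc N$. Fix $\V y\in\R^M$ and $\lambda_1,\lambda_2>0$, and let $E(\cdot,\V y):\R^M\to[0,\infty)$ be coercive and lower-semicontinuous. Then, the cost
\begin{equation}\label{eq:cost}
\Spc J(s_1,s_2)=E(\V\nu(s_1+s_2),\V y)+\lambda_1\|\Op L_1\{s_1\}\|_{\Spc M}+\lambda_2\|\Op L_2\{s_2\}\|_{L_2}^2
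\end{equation}
attains its minimum over $\Mbc\times\Htwo$ at a pair $(s_1^\ast,s_2^\ast)$ such that
\begin{itemize}
\item the first component is a nonuniform $\Op L_1$-spline,
\begin{equation}\label{eq:s1}
s_1^\ast=p_1+\sum_{k=1}^{K}a_k\rho_{\Op L_1}(\cdot-x_k),\qquad K\le M-\dim\Spc N,
\end{equation}
with $p_1\in\Spc N_{\Op L_1}$ and $a_k,x_k\in\R$;
\item the second component is a kernel expansion,
\begin{equation}\label{eq:s2}
s_2^\ast=p_2+\sum_{m=1}^Mb_mh_m,\qquad h_m=\nu_m\ast\Spc F^{-1}\{1/|\widehat L_2|^2\},
\end{equation}
with $p_2\in\Spc N_{\Op L_2}$, $b_m\in\R$, and $\sum_{m=1}^Mb_m\nu_m(q)=0$ for every $q\in\Spc N$.
\end{itemize}
If, in addition, $E(\cdot,\V y)$ is convex, then any two minimizers $(s_1,s_2)$ and $(\tilde s_1,\tilde s_2)$ satisfy $s_2-\tilde s_2\in\Spc N_{\Op L_2}$.
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Theorem 1]{DAU}, which assumes convexity throughout, bounds $K$ by $M-\dim\Spc N_{\Op L_1}$, and asserts the orthogonality relation for $q\in\Spc N_{\Op L_2}$. For the derivative operators $\Op L_1=\Op D$ and $\Op L_2=\Op D^2$ used in the experiments of~\cite{DAU}, the bound drops from $M-1$ to $M-2$.

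\section{Reduction to Finite Dimension}\label{sec:reduction}
Throughout this section, the hypotheses of Theorem~\ref{thm:main} are in force.

\subsection{Removal of the Null Spaces}
Let $\mathbf P$ be the orthogonal projector of $\R^M$ onto $V=\V\nu(\Spc N)^\perp$. Since $\V\nu$ is injective on $\Spc N$, the dimension of $V$ is $d=M-\dim\Spc N$. The entries of $\mathbf P\V\nu$ are weak$^\ast$-continuous on both native spaces, so they have the forms~\eqref{eq:dual1} and~\eqref{eq:dual2}. They also vanish on both null spaces, which forces $\ell=0$. Consequently, there exist $\V g_1\in C_0(\R)^M$ and $\V g_2\in L_2(\R)^M$ such that
\begin{equation}\label{eq:key}
\mathbf P\V\nu(s_1+s_2)=\langle\Op L_1\{s_1\},\V g_1\rangle+\langle\Op L_2\{s_2\},\V g_2\rangle
\end{equation}
for all $s_1\in\Mone$ and $s_2\in\Htwo$. Upon replacing $\V g_i$ with $\mathbf P\V g_i$, we may assume that both functions take their values in $V$.

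\subsection{Sparse Component}
\begin{proposition}[Approximation with $d$ knots]\label{prop:sparse}
For every $w\in\Spc M(\R)$ and $\epsilon>0$, there exist $\V a,\V x\in\R^d$ such that
\[
\|\V a\|_1\le\|w\|_{\Spc M}\qquad\text{and}\qquad\Big\|\langle w,\V g_1\rangle-\sum_{k=1}^da_k\V g_1(x_k)\Big\|_2\le\epsilon.
\]
\end{proposition}
\begin{proof}
Choose $\eta>0$ with $\eta\|w\|_{\Spc M}\le\epsilon$, and cover the bounded set $\V g_1(\R)$ with finitely many disjoint half-open cubes of diameter $\eta$. Their nonempty preimages $B_1,\ldots,B_K$ form a Borel partition of $\R$. With $a_k=w(B_k)$ and any $x_k\in B_k$, both inequalities hold with $K$ terms in place of $d$.

If $K>d$, then $\sum_kc_k\V g_1(x_k)=\V 0$ for some nonzero $\V c\in\R^K$. The function $t\mapsto\|\V a+t\V c\|_1$ is continuous, piecewise affine, and tends to infinity with $|t|$. It therefore attains its minimum at a breakpoint $t$, where some entry of $\V a+t\V c$ vanishes. Replacing $\V a$ with $\V a+t\V c$ removes a term, preserves $\sum_ka_k\V g_1(x_k)$, and does not increase $\|\V a\|_1$. We repeat this until $K\le d$, and pad with zero weights if $K<d$.
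\end{proof}

\subsection{Smooth Component}
\begin{proposition}[Action of $\Op L_2$ on the kernels]\label{prop:smooth}
For every $\V b\in V$, we have that $\Op L_2\{\sum_{m}b_mh_m\}=\V b^T\V g_2$. In particular, $\sum_mb_mh_m\in\Htwo$.
\end{proposition}
\begin{proof}
Let $\varphi\in\Spc S(\R)$ and $u=\gamma^\vee\ast\Op L_2^\ast\{\varphi\}$. Using, in turn, \eqref{eq:kernel}, $\V b=\mathbf P\V b$, \eqref{eq:key}, and~\eqref{eq:gamma}, we get
\[
\Big\langle\Op L_2\Big\{\sum_mb_mh_m\Big\},\varphi\Big\rangle=\V b^T\V\nu(u)=\V b^T\mathbf P\V\nu(u)=\langle\Op L_2\{u\},\V b^T\V g_2\rangle=\langle\varphi,\V b^T\V g_2\rangle.\qedhere
\]
\end{proof}

\section{Conclusion}
The representer theorem for sparse-plus-smooth signals follows from the same two operations as its discrete counterpart: the elimination of a dependent column and an orthogonal projection. The continuum adds only a Riemann sum and the possibility that a knot escapes to infinity. The latter is harmless because weak$^\ast$ continuity makes $\V g_1$ vanish there.

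\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\noindent\textbf{Reduction of a Minimizing Sequence}

The infimum $\Jinf$ of $\Spc J$ over $\Mbc\times\Htwo$ lies in $[0,E(\V 0,\V y)]$. Take a minimizing sequence $(s_1^n,s_2^n)$, and set $\V z^n=\V\nu(s_1^n+s_2^n)$. Let $\V a^n,\V x^n\in\R^d$ be given by Proposition~\ref{prop:sparse} for $w=\Op L_1\{s_1^n\}$ and $\epsilon=1/n$. Let $v^n$ be the orthogonal projection of $\Op L_2\{s_2^n\}$ onto the finite-dimensional space $W\subset L_2(\R)$ spanned by the entries of $\V g_2$. This projection preserves the pairing with $\V g_2$ and does not increase the norm. By~\eqref{eq:cost} and~\eqref{eq:key}, we thus have that
\begin{gather}
E(\V z^n,\V y)+\lambda_1\|\V a^n\|_1+\lambda_2\|v^n\|_{L_2}^2\le\Spc J(s_1^n,s_2^n),\label{eq:costn}\\
\Big\|\mathbf P\V z^n-\sum_{k=1}^da_k^n\V g_1(x_k^n)-\langle v^n,\V g_2\rangle\Big\|_2\le\frac1n.\label{eq:measn}
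\end{gather}

\medskip
\noindent\textbf{Passage to the Limit}

Since $E(\cdot,\V y)$ is nonnegative and coercive, \eqref{eq:costn} shows that $(\V z^n,\V a^n,v^n)$ is bounded in the finite-dimensional space $\R^M\times\R^d\times W$. Along a subsequence, it converges to some $(\V z,\V a,v)$, and each $x_k^n$ converges to some $x_k\in[-\infty,+\infty]$. We relabel so that the finite limits are $x_1,\ldots,x_K$, with $K\le d$. Because $\V g_1\in C_0(\R)^M$, the vector $\V g_1(x_k^n)$ tends to $\V g_1(x_k)$ for $k\le K$ and to $\V 0$ for $k>K$. Together with the lower semicontinuity of $E(\cdot,\V y)$, this turns \eqref{eq:costn} and~\eqref{eq:measn} into
\begin{gather}
E(\V z,\V y)+\lambda_1\sum_{k=1}^K|a_k|+\lambda_2\|v\|_{L_2}^2\le\Jinf,\label{eq:costlim}\\
\mathbf P\V z=\sum_{k=1}^Ka_k\V g_1(x_k)+\langle v,\V g_2\rangle.\label{eq:measlim}
\end{gather}

\medskip
\noindent\textbf{Existence and Form of a Solution}

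Since $v\in W$ and $\V g_2=\mathbf P\V g_2$, we can write $v=\V b^T\V g_2$ with $\V b\in V$. The condition $\V b\in V$ is exactly the orthogonality relation of the theorem. Define
\[
u_1=\sum_{k=1}^Ka_k\rho_{\Op L_1}(\cdot-x_k),\qquad u_2=\sum_{m=1}^Mb_mh_m.
\]
Then $\Op L_1\{u_1\}=\sum_{k=1}^Ka_k\delta(\cdot-x_k)$ and, by Proposition~\ref{prop:smooth}, $\Op L_2\{u_2\}=v$. Equations~\eqref{eq:key} and~\eqref{eq:measlim} give $\mathbf P\V\nu(u_1+u_2)=\mathbf P\V z$. The null space of $\mathbf P$ is $\V\nu(\Spc N)$, so that
\[
\V z=\V\nu(u_1+u_2+q_1+q_2)\qquad\text{for some }q_1\in\Spc N_{\Op L_1},\ q_2\in\Spc N_{\Op L_2}.
\]
To meet the boundary conditions, we set $q_0=\V\phi_0(u_1+q_1)^T\V p_0\in\Spc N_0$ and
\[
s_1^\ast=u_1+(q_1-q_0)\in\Mbc,\qquad s_2^\ast=u_2+(q_2+q_0)\in\Htwo.
\]
This pair has the form \eqref{eq:s1}--\eqref{eq:s2}. It satisfies $\V\nu(s_1^\ast+s_2^\ast)=\V z$, $\|\Op L_1\{s_1^\ast\}\|_{\Spc M}\le\sum_{k=1}^K|a_k|$, and $\Op L_2\{s_2^\ast\}=v$. By~\eqref{eq:costlim}, its cost is at most $\Jinf$, so it is a minimizer.

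\medskip
\noindent\textbf{Uniqueness of the Smooth Component}

Suppose that $E(\cdot,\V y)$ is convex, and let $(s_1,s_2)$ and $(\tilde s_1,\tilde s_2)$ be minimizers. We apply convexity to the first two terms of~\eqref{eq:cost} and the parallelogram identity to the third one, which gives
\[
\Jinf\le\Spc J\Big(\frac{s_1+\tilde s_1}2,\frac{s_2+\tilde s_2}2\Big)\le\Jinf-\frac{\lambda_2}4\|\Op L_2\{s_2-\tilde s_2\}\|_{L_2}^2.
\]
Hence, $s_2-\tilde s_2\in\Spc N_{\Op L_2}$.\qed

\section{Kernel Functions for Slowly Decaying Measurements}\label{app:kernel}
The formula for $h_m$ in~\cite{DAU} takes for granted that $\nu_m\ast\gamma$ is defined. We verify here that~\eqref{eq:kernel} has a tempered solution for every continuous functional $\nu_m$ on $\Htwo$, so that our reading of this formula adds no hypothesis on the measurements.

No nonzero element of the finite-dimensional space $\Spc N_{\Op L_2}$ annihilates $\Spc S(\R)$. There is therefore a $\theta\in\Spc S(\R)$ with $\langle q,\theta\rangle=\nu_m(q)$ for all $q\in\Spc N_{\Op L_2}$. The functional $s\mapsto\nu_m(s)-\langle s,\theta\rangle$ is continuous on $\Htwo$ and vanishes on $\Spc N_{\Op L_2}$. Its Riesz representer $r$ thus satisfies $\Pi_2r=0$, which means that
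\[
\nu_m(s)=\langle\Op L_2\{r\},\Op L_2\{s\}\rangle+\langle s,\theta\rangle\qquad\text{for all }s\in\Htwo.
\]
For $s=\gamma^\vee\ast\Op L_2^\ast\{\varphi\}$, the right-hand side equals $\langle\Op L_2\{r+\theta\ast\gamma\},\varphi\rangle$ by~\eqref{eq:gamma}. Hence, $h_m=r+\theta\ast\gamma$ solves~\eqref{eq:kernel}. Any two solutions differ by an element of $\Spc N_{\Op L_2}$, which the term $p_2$ in~\eqref{eq:s2} absorbs.

\begin{thebibliography}{99}

\bibitem{DAU}
T.~Debarre, S.~Aziznejad, and M.~Unser, ``Continuous-domain formulation of inverse problems for composite sparse-plus-smooth signals,'' \emph{IEEE Open Journal of Signal Processing}, vol.~2, 2021. Numbering follows arXiv:2103.13380.

\bibitem{UFW}
M.~Unser, J.~Fageot, and J.~P. Ward, ``Splines are universal solutions of linear inverse problems with generalized TV regularization,'' \emph{SIAM Review}, vol.~59, no.~4, pp. 769--793, 2017.

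\bibitem{FJ}
S.~Fisher and J.~Jerome, ``Spline solutions to $L^1$ extremal problems in one and several variables,'' \emph{Journal of Approximation Theory}, vol.~13, no.~1, pp. 73--83, 1975.

\bibitem{GFU}
H.~Gupta, J.~Fageot, and M.~Unser, ``Continuous-domain solutions of linear inverse problems with Tikhonov versus generalized TV regularization,'' \emph{IEEE Transactions on Signal Processing}, vol.~66, no.~17, pp. 4670--4684, 2018.

\bibitem{UA}
M.~Unser and S.~Aziznejad, ``Convex optimization in sums of Banach spaces,'' \emph{Applied and Computational Harmonic Analysis}, vol.~56, pp. 1--25, 2022.

\bibitem{JF}
A.~Jarret and J.~Fageot, ``Decoupled solution for composite sparse-plus-smooth inverse problems,'' preprint, 2025.

\bibitem{Boyer}
C.~Boyer, A.~Chambolle, Y.~De~Castro, V.~Duval, F.~de~Gournay, and P.~Weiss, ``On representer theorems and convex regularization,'' \emph{SIAM Journal on Optimization}, vol.~29, no.~2, pp. 1260--1281, 2019.

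\bibitem{BC}
K.~Bredies and M.~Carioni, ``Sparsity of solutions for variational inverse problems with finite-dimensional data,'' \emph{Calculus of Variations and Partial Differential Equations}, vol.~59, no.~1, 2020.

\bibitem{U26}
M.~Unser, ``Splines and operators: Part II---Resolution of inverse problems,'' arXiv:2610.14920, 2026.

\bibitem{Rosset}
S.~Rosset, G.~Swirszcz, N.~Srebro, and J.~Zhu, ``$\ell_1$ regularization in infinite dimensional feature spaces,'' in \emph{Proceedings of the Conference on Learning Theory (COLT)}, 2007.

\bibitem{Boyd}
N.~Boyd, T.~Hastie, S.~Boyd, B.~Recht, and M.~Jordan, ``Saturating splines and feature selection,'' arXiv:1609.06764, 2016.

\bibitem{Wahba}
G.~Wahba, \emph{Spline Models for Observational Data}. Philadelphia: SIAM, 1990.

\bibitem{SHS}
B.~Sch\"olkopf, R.~Herbrich, and A.~Smola, ``A generalized representer theorem,'' in \emph{Lecture Notes in Computer Science}, vol.~2111. Springer, 2001, pp. 416--426.

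\bibitem{UF}
M.~Unser and J.~Fageot, ``Native Banach spaces for splines and variational inverse problems,'' arXiv:1904.10818, 2019.

\end{thebibliography}

\end{document}
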